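# A Short Proof for the Optimal Separable Underestimators of Quartic Monomials

Claude

*Autonomous unpublished manuscript*

**Abstract** For every monomial of degree at most four, Buchheim and D'Ambrosio determined a separable polynomial underestimator of degree at most four with largest integral over $[-1,1]^n$. Their proof for the hardest monomial, $x_1^2x_2$, is a sketch. It starts from a root of a polynomial of degree ten and leaves a sum-of-squares representation of degree eight to computer algebra. We give a short and complete proof of the whole classification. For $x_1^2x_2$, completing a square reduces feasibility to the signs of two affine functions of one variable. Optimality follows from a four-point quadrature rule and the intermediate value theorem. The only numerical work is the evaluation of explicit formulas in one parameter. The argument also shows that the optimal underestimator of $x_1^2x_2$ on the square is unique.

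**Keywords** Polynomial Optimization · Separable Underestimators · One-Sided Approximation · Quadrature

## 1 Introduction

Branch-and-bound methods for polynomial optimization need underestimators that are both tight and easy to minimize. Convex underestimators are the usual choice; see, e.g., [6]. Separable ones are an alternative, since they can be minimized over a box one coordinate at a time, even if some variables are integer. They were used for mixed-integer polynomial problems by Buchheim and D'Ambrosio [2], and more recently for factorable functions by Zha et al. [8].

The algorithm of [2] treats each monomial $f=cx^\alpha$ on its own. After shifting and scaling the box, it needs a solution of

$$
\begin{array}{rl}
\max & \int_{[-1,1]^n} g(x)\,\mathrm dx\\
\text{s.t.} & g\le f \ \text{ on } [-1,1]^n\\
& g=\sum_{i=1}^n g_i(x_i),\ \text{ each } g_i \text{ a polynomial of degree at most } 4.
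\end{array}
\tag{P}
$$

The main result of [2], stated there as Theorems 3–6 and summarized in Table 1, solves (P) for all monomials of degree at most four. Most of the difficulty lies in $x_1^2x_2$. Its underestimator is defined through roots of two polynomials, of degrees ten and two. Feasibility is derived from a representation $f-g=\sigma_1+\sigma_2(1-x_2)$, with sums of squares $\sigma_1,\sigma_2$ of degrees eight and six that are not displayed. We know of no other proof.

In this paper, we reprove the full result without such certificates. The main step is to eliminate $x_1$, after which it remains to majorize a truncated square by a univariate quartic. We construct this quartic so that its contact points can be read off. We also treat $x_1x_2x_3$ together with the monomials of even degree, which removes a second sum-of-squares identity from the proof.

Several ingredients are not new. From [2] we take the complementary slackness criterion, the use of the inequality of arithmetic and geometric means, the square in Theorem 2 below, and the pattern of contact points for $x_1^2x_2$, including the relation $\gamma\delta=1/5$. Certifying a one-sided approximation by a positive quadrature rule is classical [1, 5], and one-sided approximation of truncated powers is studied in [7]. Diagonal Gauss rules for sums of univariate functions appear in [4]. None of these works is needed to follow the proofs.

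Section 2 contains the complete proof. In Section 3 we show uniqueness for $x_1^2x_2$ and compare the numerical values with those of [2]. Section 4 concludes.

## 2 Separable Underestimators for Quartic Monomials

If $f$ is zero or involves at most one variable, then $g=f$ solves (P). Up to renaming variables, the remaining monomials of degree at most four are the nonzero multiples of

$$
x_1x_2,\quad x_1x_2x_3,\quad x_1^3x_2,\quad x_1^2x_2x_3,\quad x_1x_2x_3x_4,\quad x_1^2x_2^2,\quad x_1^2x_2 .
$$

Theorem 1 covers the first five and the negative multiples of $x_1^2x_2^2$. Theorem 2 covers the positive multiples of $x_1^2x_2^2$, and Theorem 3 covers $x_1^2x_2$.

### 2.1 Certifying Optimality

Call a random variable *admissible* if it takes values in $[-1,1]$ and its first four moments are $0,\frac13,0,\frac15$. These are the moments of the uniform distribution on $[-1,1]$. A *fair sign* takes each of the values $\pm1$ with probability $\frac12$.

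**Lemma 1** *Let $g$ be feasible for* (P). *Let $X$ be a random vector with admissible coordinates such that $f(X)=g(X)$ almost surely. Then $g$ is optimal, and every optimal $h$ satisfies $h(X)=f(X)$ almost surely.*

*Proof* Let $U$ be uniform on $[-1,1]^n$ and let $h$ be feasible. Since $g$ and $h$ are separable of degree at most four,

$$
\mathbb E\,h(U)=\mathbb E\,h(X)\le \mathbb E f(X)=\mathbb E\,g(X)=\mathbb E\,g(U).
$$

Equality holds only if $h(X)=f(X)$ almost surely. □

Coordinates that occur in neither $f$ nor $g$ can be chosen uniform, so we ignore them.

### 2.2 Underestimators from Elementary Inequalities

**Theorem 1** *Let $f=cx^\alpha$ have degree $d\in\{2,3,4\}$, with $c\ne0$. Assume that at least two exponents $\alpha_i$ are odd, or that all are even and $c<0$. Put $r=\sqrt{3/5}$. Then an optimal solution of* (P) *is*

$$
g(x)=-\frac{|c|}{d}\sum_i\alpha_i\,\varphi(x_i),\qquad
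\varphi(t)=\begin{cases}t^d & \text{if } d\in\{2,4\},\\[2pt] \frac12\left(t^4/r+rt^2\right)& \text{if } d=3.\end{cases}
$$

*Proof* The inequality of arithmetic and geometric means gives $|t|^d\le\varphi(t)$, with equality for $|t|\in\{0,r\}$. It also gives

$$
|x^\alpha|\le\frac1d\sum_i\alpha_i|x_i|^d .
$$

Hence $g\le f$.

Choose $\varepsilon$ uniformly among the sign vectors with $c\varepsilon^\alpha=-|c|$. Such vectors exist by assumption. Each $\varepsilon_i$ is fair, because the condition is preserved by flipping $\varepsilon_i$ alone if $\alpha_i$ is even, and by flipping it together with another sign of odd exponent if $\alpha_i$ is odd.

Independently, let $R=r$ with probability $5/9$ and $R=0$ otherwise. Then $\mathbb ER^2=\frac13$ and $\mathbb ER^4=\frac15$. Thus $X=R\varepsilon$ has admissible coordinates, and $f(X)=-|c|R^d=g(X)$. Lemma 1 applies. □

For $d=2$ this solution is quadratic, so it is also optimal under the smaller degree bound used in [2] for that case.

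**Theorem 2** *For $f=cx_1^2x_2^2$ with $c>0$, an optimal solution of* (P) *is*

$$
g(x)=c\left(-\tfrac12x_1^4+\tfrac23x_1^2-\tfrac12x_2^4+\tfrac23x_2^2-\tfrac29\right).
$$

*Proof* We have $f-g=\frac c2\left(x_1^2+x_2^2-\frac23\right)^2\ge0$. Let $\tau=2/\sqrt{45}<\frac13$, take independent fair signs $\varepsilon_0,\varepsilon_1$, and put

$$
X_1=\varepsilon_1\sqrt{\tfrac13+\varepsilon_0\tau},\qquad X_2=\varepsilon_1\sqrt{\tfrac13-\varepsilon_0\tau}.
$$

Both are admissible, since $\frac19+\tau^2=\frac15$. As $X_1^2+X_2^2=\frac23$, Lemma 1 applies. □

### 2.3 Majorizing a Truncated Square

We turn to $x^2y$, and write $t_+=\max\{t,0\}$. The minimum of $ax^4+(y-b)x^2$ over $x\in\mathbb R$, for $a>0$, is $-(b-y)_+^2/(4a)$. This is why we need a quartic lying above a truncated square.

Let $0<\gamma,\delta<1$, and put

$$
w=\sqrt{1+\gamma+\delta}\in(1,2),\qquad \omega(y)=(y+1)(y+\gamma),\qquad v(y)=y+1+\gamma+w .
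$$

Define

$$
\begin{aligned}
\ell(y)&=(1-y)(\delta-y)\,v(y)-(y+w-1-\delta)\,\omega(y),\\
L(y)&=(1-y)\,v(y)^2+(y+\gamma+2w)\,\omega(y),\\
Q(y)&=(1-y)(\delta-y)^2L(y).
\end{aligned}
\tag{1}
$$

In both $\ell$ and $L$, the cubic and quadratic terms cancel: these are remainders of division by $\omega$. So $\ell$ and $L$ are affine, and $Q$ has degree at most four. Substitution gives

$$
\begin{aligned}
A&:=\ell(-1)=2(1+\delta)(w+\gamma)>0,\\
B&:=\ell(-\gamma)=(1+\gamma)(\gamma+\delta)(w+1)>0,
\end{aligned}
\tag{2}
$$

and $\ell(\delta)=-(w-1)\,\omega(\delta)<0$. Therefore

$$
\ell(y)=D(b-y),\qquad D=\frac{A-B}{1-\gamma}>0,\qquad b=\frac BD-\gamma\in(-\gamma,\delta).
\tag{3}
$$

**Lemma 2** *We have $Q\ge\ell_+^2$ on $[-1,1]$, with equality at $-1,-\gamma,\delta$ and $1$.*

*Proof* From $L(-1)=2(w+\gamma)^2$ and $L(1)=2(1+\gamma)(1+\gamma+2w)$, the slope of $L$ is

$$
\kappa=1+2\gamma+w(2-w)>0 .
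$$

As $L(-1)>0$, it follows that $Q\ge0$ on $[-1,1]$. This proves the inequality on $[b,1]$, and equality at $\delta$ and $1$ is clear.

When we insert (1) into $Q-\ell^2$, the terms without a factor $\omega$ cancel. Modulo $\omega^2$, what remains is

$$
Q-\ell^2\equiv\omega\,(1-y)(\delta-y)\Big[(\delta-y)(y+\gamma+2w)+2v\,(y+w-1-\delta)\Big].
$$

At $y=-\gamma$ the bracket equals $2w(w^2-1)+2(w+1)(w-w^2)=0$. Hence

$$
Q-\ell^2=(y+1)(y+\gamma)^2M(y)
$$

with $M$ affine. Comparing coefficients of $y^4$ shows that $M$ has slope $-\kappa<0$. Moreover $M(b)\ge0$, because $\ell(b)=0$ and $Q(b)\ge0$. So $M\ge0$ on $[-1,b]$. This proves the inequality there, with equality at $-1$ and $-\gamma$. □

### 2.4 The Optimal Underestimator for $x_1^2x_2$

Two parameters are still free. We use one to make the four contact points the support of an admissible random variable. From now on, let

$$
\delta\in J:=[0.634453,\ 0.634454],\qquad \gamma=\frac1{5\delta},\qquad m=\delta-\gamma .
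$$

Note that $0<m<\frac25$.

**Lemma 3** *The random variable $Y$ taking the values $-1,-\gamma,\delta,1$ with respective probabilities*

$$
p=\frac{2+5m}{6(4+5m)},\qquad q=\frac{2\delta}{3(\gamma+\delta)(1-\gamma^2)},\qquad
\frac{2\gamma}{3(\gamma+\delta)(1-\delta^2)},\qquad \frac{2-5m}{6(4-5m)}
$$

*is well defined and admissible.*

*Proof* We have $(y+\gamma)(y-\delta)=y^2-my-\frac15$. The four numbers are positive, and they are the averages over $[-1,1]$ of the Lagrange polynomials for the four nodes. Indeed, the polynomials for $\mp1$ and $-\gamma$ are

$$
\frac{(1\mp y)(y^2-my-\frac15)}{2(\frac45\pm m)}\qquad\text{and}\qquad\frac{(1-y^2)(\delta-y)}{(1-\gamma^2)(\gamma+\delta)},
$$

and the one for $\delta$ is analogous. The resulting quadrature rule therefore gives the correct average for all polynomials of degree at most three, including the constant $1$. It also does so for the quartic $(1-y^2)(y^2-my-\frac15)$, which vanishes at the nodes and has average $\frac2{15}-\frac15\cdot\frac23=0$. □

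We use the last parameter to obtain the correct fourth moment in the other coordinate. Put $\lambda=3(pA+qB)$.

**Lemma 4** *There is a $\delta\in J$ at which*

$$
F:=5(pA^2+qB^2)-9(pA+qB)^2
$$

*vanishes. Moreover, $A<\lambda$ on $J$.*

*Proof* Evaluating (2) and the formulas of Lemma 3 at the endpoints of $J$ gives:

| $\delta$ | $A$ | $B$ | $p$ | $q$ | $F$ |
|---|---|---|---|---|---|
| 0.634453 | 5.59487466 | 2.99312818 | 0.10710142 | 0.49451875 | $+1.0\cdot10^{-5}$ |
| 0.634454 | 5.59487704 | 2.99312886 | 0.10710150 | 0.49451910 | $-1.5\cdot10^{-5}$ |

Rounding $A,B,p,q$ to eight decimals changes $F$ by less than $10^{-6}$. So $F$ changes sign on $J$, and by continuity it has a zero. On all of $J$, the same formulas give $5.5<A<5.6$, $B>2.9$, $p>0.1$ and $q>0.49$. Hence $\lambda>5.9>A$. □

**Theorem 3** *Fix $\delta$ as in Lemma 4 and define*

$$
G(x,y)=bx^2-\frac{\lambda^2x^4+Q(y)}{2\lambda D}.
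$$

*For $f=cx_1^2x_2$ with $c\ne0$, an optimal solution of* (P) *is $g(x)=|c|\,G(x_1,\operatorname{sgn}(c)\,x_2)$. With an error below $2\cdot10^{-5}$ in each coefficient,*

$$
\begin{aligned}
G(x,y)\approx{}&-0.82092\,x^4+0.47255\,x^2\\
&+0.05218\,y^4+0.05739\,y^3-0.31160\,y^2+0.27279\,y-0.07075 .
\end{aligned}
$$

*Proof* Dividing by $|c|$ and reflecting $x_2$ if necessary, we may take $c=1$. Since $\ell(y)=D(b-y)$, we have

$$
2\lambda D\,\big(x^2y-G(x,y)\big)=\big(\lambda x^2-\ell_+\big)^2+2\lambda x^2\big(\ell_+-\ell\big)+\big(Q-\ell_+^2\big),
\tag{4}
$$

where $\ell$ and $Q$ are evaluated at $y$. By Lemma 2, all three terms are non-negative for $|y|\le1$. So $G$ is feasible.

Take $Y$ from Lemma 3 and an independent fair sign $\varepsilon$, and put

$$
X=\varepsilon\sqrt{\ell(Y)_+/\lambda}\,.
$$

All three terms of (4) vanish at $(X,Y)$. The variable $\ell(Y)_+$ equals $A$ with probability $p$, equals $B<A$ with probability $q$, and is zero otherwise. Lemma 4 thus gives $|X|<1$ and

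$$
\mathbb EX^2=\frac{pA+qB}{\lambda}=\frac13,\qquad
\mathbb EX^4=\frac{pA^2+qB^2}{9(pA+qB)^2}=\frac15 .
$$

The odd moments of $X$ vanish. So $X$ and $Y$ are admissible, and $G$ is optimal by Lemma 1.

The decimal coefficients follow by inserting $\delta\in J$ into (1)–(3). The intermediate values are

$$
b\approx0.472546,\quad D\approx3.79946,\quad\lambda\approx6.23813,\quad L(y)\approx2.47340\,y+8.33216 .\qquad\square
$$

This completes the proof of the classification.

## 3 Uniqueness and Numerical Values

The underestimators in Theorems 1 and 2 are exactly those of [2]. For Theorem 3 our formulas look different, but there is only one optimal polynomial for them to describe.

**Theorem 4** *For $n=2$ and $f=x^2y$, the polynomial $G$ is the only optimal solution of* (P).

*Proof* Let $h$ be optimal and write $G-h=h_1(x)+h_2(y)$. By Lemma 1, both $f-G$ and $f-h$ attain their minimum value $0$ at every point in the support of $(X,Y)$. At such a point, $G-h$ therefore vanishes, and so does its derivative in each coordinate that lies in $(-1,1)$.

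Since $X$ takes five values in $(-1,1)$, the polynomial $h_1'$ has five zeros. So $h_1$ is constant, and we may take $h_1=0$. Then $h_2$ vanishes at $\pm1$ and has double zeros at $-\gamma$ and $\delta$. As its degree is at most four, $h_2=0$. □

The coefficients in Theorem 3 agree to within $10^{-4}$ with the approximations in [2, Theorem 6]. Those are printed with fifteen decimals, but not all of these digits are significant. The printed values give $g(0,1)\approx-5.8\cdot10^{-6}$, whereas the unique optimum has $G(0,1)=0$. The exact description in [2] is consistent with ours: its polynomial of degree ten changes sign on $J$. We have not used that polynomial.

## 4 Conclusions and Future Directions

We have given a complete proof of the classification of Buchheim and D'Ambrosio for monomials of degree at most four. The computer algebra verification for $x_1^2x_2$ is replaced by identity (4), one divisibility check, and one sign change of an explicit function.

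The elimination of $x_1$ remains available for higher degrees in $x_2$, as long as the part depending on $x_1$ is an even quartic. It would be interesting to know whether the corresponding majorants of truncated squares also have a description as simple as (1).
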